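# ON ESTIMATING A DENSITY AND ITS DERIVATIVES AT ALMOST EVERY POINT WHEN THE SMOOTHNESS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Singh (1981) found the exact asymptotic mean squared error of kernel estimators of $f^{(p)}(x)$ when the density $f$ has $r>p$ derivatives at $x$. His optimal bandwidth depends on $r$, $f(x)$ and $f^{(r)}(x)$, and at a prescribed point ignorance of $r$ is known to cost a power of $\log n$. We show that, for each fixed $f$, this cost is confined to a Lebesgue null set. At almost every $x$, one data-driven estimator does asymptotically at least as well as Singh's optimum, constant included, for every integer $r$ for which that constant exists and is positive. A second estimator satisfies, asymptotically at almost every point where $f$ has $p$ derivatives, an oracle inequality with $\log\log n$ in place of $\log n$, both in mean square and with probability one. For kernels of order at least $p+2$, no estimator can lower the order $\log\log n$ in either sense, and the null set cannot be removed from the mean square results.

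## 1. Introduction and preliminaries.

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on the real line, and fix an integer $p\ge0$. For an integer $r>p$, a *kernel of order $r$* is a bounded Borel function $K$, zero outside $(0,1)$, with

$$\frac1{j!}\int y^jK(y)\,dy=\mathbf 1\{j=p\},\qquad j=0,\ldots,r-1. \tag{1.1}$$

The next moment $k_r=\int y^rK(y)\,dy/r!$ may vanish. The estimator of $f^{(p)}(x)$ introduced by Singh (1977) is

$$\hat f(x;K,h)=\frac1{nh^{p+1}}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big). \tag{1.2}$$

Put $\alpha_r=(r-p)/(2r+1)$. If $x$ is a right Lebesgue point of $f^{(r)}$ and $h=\lambda n^{-1/(2r+1)}$, Theorem 2.2 of Singh (1981) gives

$$n^{2\alpha_r}E\{\hat f(x;K,h)-f^{(p)}(x)\}^2\to(k_rf^{(r)}(x))^2\lambda^{2(r-p)}+\lambda^{-2p-1}f(x)\int K^2. \tag{1.3}$$

His paper ends by observing that the best $\lambda$ depends on unknown quantities. It also gives the exact almost sure error, under a condition which for regular bandwidths makes that error of larger order than $(\log n/n)^{\alpha_r}$. For $p=0$, the laws of the iterated logarithm of Hall (1981) and Arcones (1997) lead to the order $(\log\log n/n)^{\alpha_r}$.

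When $r$ is known, $\lambda$ can be estimated; see Woodroofe (1970) and Krieger and Pickands (1981). An unknown $r$ is a more serious obstacle. Lepski (1990) and Brown and Low (1996) showed that adapting to even two degrees of smoothness at a point changes the maximal risk from $n^{-2\alpha_r}$ to $(\log n/n)^{2\alpha_r}$; for densities see Butucea (2001). Accordingly, the pointwise oracle inequalities of Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997) and Goldenshluger and Lepski (2014) multiply the variance by a logarithm. The logarithm can be avoided if the risk is integrated, either over a fixed interval (Hall, Kerkyacharian and Picard (1998)) or over a sufficiently wide shrinking one (Cai and Low (2005)). The last paper is the closest to ours. Bounds on integrated risk, however, do not give the same rate at almost every point, since the points of large risk may move with $n$.

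Here we keep the pointwise risk and, as in (1.3), keep $f$ fixed, but we allow an exceptional null set of points. Theorem 2.1 shows that the minimum of (1.3), when positive, is then attained or beaten for all $r$ at once, with no prior knowledge. Theorem 2.2 treats general local smoothness and reduces the logarithm to an iterated logarithm. Theorems 2.3 and 2.4 are lower bounds for arbitrary estimators. We know of no earlier almost everywhere results of this kind.

Several of the devices are borrowed. The comparison of estimators is Lepski's, the pooling of neighboring points comes from block thresholding, and the pooled statistic is a split-sample estimator of a quadratic functional, in the spirit of Bickel and Ritov (1988). The additional step is Lemma 2.1: at almost every point, such a statistic eventually certifies a bias increment far smaller than the noise at that point.

We use two standard inequalities. If $Y_i$ are i.i.d., $|Y_1|\le b$ and $EY_1^2\le v$, then for $z>0$

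$$P\Big[\max_{l\le N}\Big|\sum_{i\le l}(Y_i-EY_i)\Big|>(2Nvz)^{1/2}+bz\Big]\le2e^{-z}. \tag{1.4}$$

This is Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Theorem 2.10), with Doob's inequality in place of Markov's. Next, let $f_1,f_2$ be densities with $f_1=0$ wherever $f_2=0$. For an event $\mathcal E$ determined by $X_1,\ldots,X_n$, the Cauchy–Schwarz inequality gives

$$P_{f_1}(\mathcal E)^2\le P_{f_2}(\mathcal E)\exp\Big\{n\int(f_1-f_2)^2/f_2\Big\}. \tag{1.5}$$

## 2. The results.

Our smoothness condition involves only the point of estimation.

**DEFINITION 2.1.** Condition $(H_r)$ holds at $x$ if there are numbers $f^{(0)}(x)=f(x),f^{(1)}(x),\ldots,f^{(r)}(x)$ such that

$$f(x+t)=\sum_{j=0}^rf^{(j)}(x)t^j/j!+o(t^r)\qquad\text{as }t\downarrow0.$$

Singh's hypothesis implies $(H_r)$, it being understood, as in his use of Taylor's formula, that $f^{(r-1)}$ is absolutely continuous to the right of $x$. Also, $(H_r)$ implies $(H_s)$ for $s<r$.

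Write $M(x;K,h)=E\hat f(x;K,h)=h^{-p}\int K(y)f(x+hy)\,dy$. If $K$ has order $r$ and $(H_r)$ holds, substitution of the expansion gives, as $h\to0$ and uniformly in $n$,

$$\begin{aligned}M(x;K,h)-f^{(p)}(x)&=\{k_rf^{(r)}(x)+o(1)\}h^{r-p},\\ nh^{2p+1}\operatorname{Var}\hat f(x;K,h)&=f(x)\int K^2+o(1).\end{aligned} \tag{2.1}$$

Throughout, let

$$q=\lfloor\log_2n\rfloor,\qquad L=q^{14},\qquad\sigma(h)=(2^qh^{2p+1})^{-1/2}.$$

Let $\mathcal H_q$ be the set of integer powers of 2 in $[q^22^{-q},q^{-15}]$. It has at most $q$ elements. All constructions are meant for large $n$.

A sequence of events holds *with overwhelming probability* (w.o.p.) if the complements have probability $O(n^{-A})$ for every $A$. Constants $C$ may depend on $f$, $x$ and the kernels, but not on $n$ or $h$.

Suppose $f$ is bounded on a fixed interval containing $[u,u+h]$, and $h\ge q^22^{-q}$. Let $\hat f$ be a statistic of the form (1.2) at $u$, formed with any fixed bounded function on $(0,1)$ and with between $2^{q-1}$ and $2^{q+1}$ observations. Then (1.4) with $z=q^2$ gives

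$$P[\,|\hat f-E\hat f|>Cq\sigma(h)\,]\le2e^{-q^2}. \tag{2.2}$$

We now describe the test on which both estimators rest. Let $K$ have order $R>p$, and put

$$\psi(y)=K(y)-2^{p+1}K(2y),\qquad\omega(x,t)=\inf_{\deg P<R}\ \sup_{[x,x+t]}|f-P|,$$

$$\hat D(u,h)=\hat f(u;K,h)-\hat f(u;K,h/2)=\hat f(u;\psi,h),\qquad D=E\hat D.$$

Since $\psi$ annihilates polynomials of degree less than $R$,

$$|D(u,h)|\le\|\psi\|_1h^{-p}\omega(x,t)\qquad\text{if }[u,u+h]\subset[x,x+t]. \tag{2.3}$$

Let $\hat D_1$ and $\hat D_2$ be the versions of $\hat D$ computed from the two halves of $X_1,\ldots,X_{2^q}$. Call $h\in\mathcal H_q$ *quiet* for $K$ at $x$ if

$$U(x,h):=\frac1{Lh\,\sigma(h)^2}\int_x^{x+Lh}\hat D_1(u,h)\hat D_2(u,h)\,du\le q^{-4}.$$

**LEMMA 2.1.** *For every density $f$ and kernel $K$ of order $R$ there is a null set $N$ with the following property. If $x\notin N$ and $f$ is bounded on a right neighborhood of $x$, then w.o.p. the following hold for all $h\in\mathcal H_q$:*

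(i) *if $h$ is quiet, then $|D(x,h)|\le q^{-1/2}\sigma(h)$;*

(ii) *if $(2^qh)^{1/2}\omega(x,2Lh)\le q^{-3}$, then $h$ is quiet.*

PROOF. Fix $h\in\mathcal H_q$ and write $\sigma=\sigma(h)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability on $[x,x+Lh]$, and put $V=V(x,h)=\|D(\cdot,h)\|^2/\sigma^2$. Since $(L+1)h\le2/q$, only the neighborhood on which $f$ is bounded is involved.

For nonrandom $g$, $\langle g,\hat D_i\rangle$ is an average of $2^{q-1}$ independent copies of

$$Y=\frac1{Lh^{p+2}}\int_x^{x+Lh}g(u)\,\psi\Big(\frac{X_1-u}h\Big)du.$$

The Cauchy–Schwarz inequality gives $|Y|\le C\|g\|L^{-1/2}h^{-p-1}$. Young's convolution inequality gives $EY^2\le C\|g\|^2L^{-1}h^{-2p-1}$. As $2^qh\ge q^2$, (1.4) yields

$$P[\,|\langle g,\hat D_i-D\rangle|>CqL^{-1/2}\sigma\|g\|\,]\le2e^{-q^2}. \tag{2.4}$$

By (2.2), the fraction of points $u\in[x,x+Lh]$ at which $|\hat D_1-D|>Cq\sigma$ has mean at most $2e^{-q^2}$. It is therefore at most $4^{-q}$ w.o.p. Since $|\hat D_1-D|\le C2^q\sigma$ always, it follows that $\|\hat D_1-D\|\le Cq\sigma$ w.o.p. Now

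$$\sigma^2(U-V)=\langle\hat D_1,\hat D_2-D\rangle+\langle D,\hat D_1-D\rangle.$$

Apply (2.4) to both terms, conditioning on $\hat D_1$ in the first. The probability bounds are uniform in $h$, so w.o.p., for all $h\in\mathcal H_q$,

$$|U-V|\le Cq^{-6}(V^{1/2}+q)\le V/2+Cq^{-5}. \tag{2.5}$$

Under the condition in (ii), (2.3) gives $V\le Cq^{-6}$. Hence $U\le q^{-4}$ for large $q$, which proves (ii).

By (2.5), a quiet $h$ has $V\le3q^{-4}$ for large $q$. Consider therefore the nonrandom sets

$$N_{q,h}=\{u:\ V(u,h)\le3q^{-4},\ D(u,h)^2>\sigma(h)^2/q\}.$$

If $u\in N_{q,h}$, Chebyshev's inequality shows that $N_{q,h}\cap[u,u+Lh]$ has measure at most $3q^{-3}Lh$. The same bound holds for $N_{q,h}\cap I$ whenever $I$ is an interval of length $Lh$: let $u$ approach the infimum of the intersection.

Thus $\bigcup_hN_{q,h}$ meets any fixed bounded interval in measure $O(q^{-2})$. By the Borel–Cantelli lemma, $N=\limsup_q\bigcup_hN_{q,h}$ is null, and (i) holds for $x\notin N$. □

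We can now construct the first estimator. For each $r>p$ choose any kernel $K_r$ of order $r$, with moment $k_r$. Fix $\delta\ge0$, and put

$$\Gamma_r(\lambda)=\{(k_rf^{(r)}(x))^2+\delta\}\lambda^{2(r-p)}+\Big\{f(x)\int K_r^2+\delta\Big\}\lambda^{-2p-1}.$$

For $\delta=0$ this is the limit in (1.3). A positive $\delta$ serves to cover the degenerate points too.

From the first $\lfloor n^{1/2}\rfloor$ observations, estimate $f(x)$ and $f^{(r)}(x)$ by (1.2) with $p$ replaced by $0$ and $r$, respectively. Use the bandwidth $1/q$, the uniform kernel for $f(x)$, and a kernel of order $r+1$ for $f^{(r)}(x)$. Substitute these estimates in $\Gamma_r$, and let $\hat\lambda_r$ be the least minimizer over $[1/q,q]$. Let $T_r$ be the estimator (1.2) computed from the remaining observations, with kernel $K_r$ and bandwidth $\hat\lambda_rn^{-1/(2r+1)}$.

It remains to choose the order. For $s>p$, let $b_s$ be the least power of 2 not below $2^{-q/(2s+2)}$, and put $\Pi_s=\hat f(x;K_{s+1},b_s)$. Call $r$ *admissible* if, for every $s$ with $p<s<r$,

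$$\text{all }h\in\mathcal H_q\text{ with }h\le b_s\text{ are quiet for }K_{s+1},\quad\text{and}\quad|T_r-\Pi_s|\le n^{-\alpha_s}/q. \tag{2.6}$$

The order $p+1$ is always admissible. Let $\hat r$ be the largest admissible order not exceeding $p+q$, and set $\tilde f_n(x)=T_{\hat r}$. This is an estimator of Singh's form whose kernel and bandwidth are chosen by the data.

**THEOREM 2.1.** (The optimal MSE without prior knowledge.) *For every density $f$ there is a null set outside which the following holds for every integer $r>p$. Suppose that $(H_r)$ holds at $x$ and, if $\delta=0$, that $k_rf(x)f^{(r)}(x)\ne0$. Then*

$$\limsup_{n\to\infty}n^{2\alpha_r}E\{\tilde f_n(x)-f^{(p)}(x)\}^2\le\min_{\lambda>0}\Gamma_r(\lambda). \tag{2.7}$$

PROOF. Discard the null sets of Lemma 2.1 for all the kernels $K_{s+1}$. Fix $x$ and $r$ as in the statement, and write $\theta=f^{(p)}(x)$.

We first study $T_r$. By $(H_r)$, the means of the preliminary estimates tend to $f(x)$ and $f^{(r)}(x)$. By (1.4), the estimates are w.o.p. within $n^{-1/8}$ of their means. Both coefficients of $\Gamma_r$ are positive, so it has a unique minimizer $\lambda^*$, and $|\hat\lambda_r-\lambda^*|$ is w.o.p. below a nonrandom sequence tending to zero.

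By (2.1), $n^{2\alpha_r}$ times the conditional MSE of $T_r$ given $\hat\lambda_r$ equals

$$\{(k_rf^{(r)}(x))^2+o(1)\}\hat\lambda_r^{2(r-p)}+\Big\{f(x)\int K_r^2+o(1)\Big\}\hat\lambda_r^{-2p-1},$$

uniformly for $\hat\lambda_r\in[1/q,q]$. This is bounded by a power of $q$. Hence

$$\limsup n^{2\alpha_r}E(T_r-\theta)^2\le\Gamma_r(\lambda^*). \tag{2.8}$$

Conditional use of (2.1) and (2.2) also gives

$$|T_r-\theta|\le q^{r+2}n^{-\alpha_r}\quad\text{w.o.p.} \tag{2.9}$$

Next we show that $\hat r\ge r$ w.o.p. Let $p<s<r$. Since $(H_{s+1})$ holds, the function $\omega$ for the order $R=s+1$ satisfies $\omega(x,t)=O(t^{s+1})$. Thus, for $h\le b_s$ and large $q$,

$$(2^qh)^{1/2}\omega(x,2Lh)\le CL^{s+1}b_s^{1/2}\le q^{-3}.$$

Lemma 2.1(ii) gives the first half of (2.6) w.o.p. By (2.1) and (2.2), w.o.p.

$$|\Pi_s-\theta|\le Cb_s^{s+1-p}+Cq\sigma(b_s).$$

Both terms are smaller than $n^{-\alpha_s}$ by a positive power of $n$. So is the bound in (2.9), because $\alpha_r>\alpha_s$. This gives the second half of (2.6), and $r$ is admissible w.o.p.

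Now suppose that $\hat r>r$. Then (2.6), for the order $\hat r$ and $s=r$, says that $|\tilde f_n-\Pi_r|\le n^{-\alpha_r}/q$ and that all $h\le b_r$ in $\mathcal H_q$ are quiet for $K_{r+1}$. Let $g$ be the least power of 2 not below $2^{-q/(2r+1)}$. For large $q$, both $g$ and $b_r$ lie in $\mathcal H_q$, and $g\le b_r$. On the event of Lemma 2.1, telescoping gives

$$|M(x;K_{r+1},b_r)-M(x;K_{r+1},g)|\le q^{-1/2}\sum_{h\in\mathcal H_q,\ h>g}\sigma(h)\le Cq^{-1/2}n^{-\alpha_r}.$$

The kernel $K_{r+1}$ is also of order $r$, and its $r$th moment vanishes. Hence (2.1) gives $M(x;K_{r+1},g)-\theta=o(n^{-\alpha_r})$. Finally, $|\Pi_r-E\Pi_r|\le Cq\sigma(b_r)=o(n^{-\alpha_r})$ w.o.p.

We have shown that, for some nonrandom $\epsilon_n\to0$, w.o.p.

$$\text{either}\quad\tilde f_n=T_r\quad\text{or}\quad|\tilde f_n-\theta|\le\epsilon_nn^{-\alpha_r}. \tag{2.10}$$

In all cases $|\tilde f_n|\le|T_{p+1}|+|\Pi_{p+1}|+1$, which is bounded by a power of $n$. Therefore

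$$E(\tilde f_n-\theta)^2\le E(T_r-\theta)^2+o(n^{-2\alpha_r}),$$

and (2.8) completes the proof. □

We turn to smoothness that need not be described by an integer. Fix one kernel $K$ of order $R>p$, and define

$$B(x,h)=\sum_{i\ge0}(2^{-i}h)^{-p}\omega(x,2^{-i}h),\qquad\rho_n(x)=\min_{h\in\mathcal H_q}\{B(x,h)+(\log q)^{1/2}\sigma(h)\}. \tag{2.11}$$

Under $(H_p)$ we have $M(x;K,h)\to f^{(p)}(x)$, so by (2.3) the absolute bias is at most $\|\psi\|_1B(x,h)$. The second term in the minimum has the order $\{\log\log n/(nh^{2p+1})\}^{1/2}$.

Put $a=28p+18$, $c=2^{p+5}a^{1/2}\|K\|_2$, and

$$\hat v=1+n^{-1/2}\#\{i\le n:\ x<X_i<x+n^{-1/2}\}.$$

Call $h\in\mathcal H_q$ *significant* if $h>\min\mathcal H_q$, $h$ is not quiet, and

$$|\hat D(x,h)|>c(\hat v\log q)^{1/2}\sigma(h).$$

Let $\hat h$ be the largest element of $\mathcal H_q$ such that no $h\le\hat h$ is significant, and set $\check f_n(x)=\hat f(x;K,\hat h)$.

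**THEOREM 2.2.** (An oracle inequality with the iterated logarithm.) *There is a constant $C_0$, depending only on $K$ and $p$, with the following property. For every density $f$, at almost every $x$ where $(H_p)$ holds and $B(x,h)<\infty$ for some $h$,*

$$\limsup\rho_n(x)^{-2}E\{\check f_n(x)-f^{(p)}(x)\}^2\le C_0(1+f(x)), \tag{2.12}$$

$$\limsup\rho_n(x)^{-2}\{\check f_n(x)-f^{(p)}(x)\}^2\le C_0(1+f(x))\quad\text{w.p.1.} \tag{2.13}$$

PROOF. Take $x$ outside the null set of Lemma 2.1. Write $\theta=f^{(p)}(x)$, $\rho=\rho_n(x)$ and $v=f(x)+1/2$, and let $h^*$ attain the minimum in (2.11). Put

$$Z=\max_{h\in\mathcal H_q}|\hat f(x;K,h)-M(x;K,h)|/\sigma(h).$$

Then $|\hat D(x,h)-D(x,h)|\le2^{p+2}Z\sigma(h)$ for $h>\min\mathcal H_q$.

Let $W_n$ be the event that the conclusions of Lemma 2.1 hold, that $v\le\hat v\le v+1$, and that $Z\le Cq$. By (1.4) and (2.2), $W_n$ holds w.o.p. Let $G_q$ be the event that

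$$Z\le3\|K\|_2(av\log q)^{1/2}\qquad\text{for all }n\in[2^q,2^{q+1}).$$

Since $f\le v$ on a right neighborhood of $x$, (1.4) with $z=a\log q$ gives $P(G_q^c)\le2q^{1-a}$ for large $q$. On $G_q$,

$$2^{p+2}Z\le\tfrac12c(v\log q)^{1/2}. \tag{2.14}$$

We work on $W_n$ and distinguish two cases.

Suppose first that $\hat h\ge h^*$. No $h\in(h^*,\hat h]$ is significant. Using Lemma 2.1(i) for those which are quiet, we find that all of them satisfy

$$|\hat D(x,h)|\le\{1+2^{p+2}Z+c((v+1)\log q)^{1/2}\}\sigma(h).$$

Sum over $h$, and add the bound $|\hat f(x;K,h^*)-\theta|\le\|\psi\|_1\rho+Z\sigma(h^*)$. This gives $|\check f_n-\theta|\le Cq\rho$. On $G_q$ it gives $|\check f_n-\theta|\le C_1(v+1)^{1/2}\rho$, where $C_1$ depends only on $K$ and $p$.

Suppose next that $\hat h<h^*$. Then $h=2\hat h$ is significant, $h\le h^*$, and

$$|\check f_n-\theta|\le\|\psi\|_1\rho+2^{p+1/2}Z\sigma(h). \tag{2.15}$$

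If $2Lh>h^*$, then $\sigma(h)\le(2L)^{p+1/2}\rho$. Otherwise there is a power of 2, say $h'\le h^*$, in $[2Lh,4Lh)$, and

$$\omega(x,2Lh)\le\omega(x,h')\le(4Lh)^p\rho.$$

As $h$ is not quiet, Lemma 2.1(ii) then gives $\sigma(h)\le q^3(4L)^p\rho$. Either way, (2.15) is at most $Cq^{14p+8}\rho$.

On $G_q$ more is true. Significance of $h$, together with (2.14) and (2.3), gives

$$\tfrac12c(v\log q)^{1/2}\sigma(h)\le|D(x,h)|\le\|\psi\|_1\rho,$$

so (2.15) is at most $2\|\psi\|_1\rho$.

Thus the squared error is at most $C_0(1+f(x))\rho^2$ on $W_n\cap G_q$. Since $\sum_nP(W_n^c)$ and $\sum_qP(G_q^c)$ converge, (2.13) follows.

The event $W_n\setminus G_q$ contributes at most $Cq^{28p+17-a}\rho^2=o(\rho^2)$ to the MSE. The event $W_n^c$ also contributes $o(\rho^2)$, because $|\check f_n|$ is bounded by a power of $n$ and $\rho\ge n^{-1/2}$. This proves (2.12). □

The bound (2.13) alone could be obtained from Lepski's rule with thresholds of order $(\log\log n)^{1/2}$. The pooled test is what makes such low thresholds safe in mean square. Minimizing in (2.11) gives the following rates.

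**COROLLARY 2.1.** (Rates for the MSE and the error.) *For every density $f$ there is a null set outside which the following holds for every real $\beta>p$. Suppose $f(x+t)$, $t\ge0$, differs from a polynomial of degree less than $R$ by $O(t^\beta)$ near $t=0$. Then, in root mean square and w.p.1,*

$$\check f_n(x)-f^{(p)}(x)=O\big((\log\log n/n)^{(\beta-p)/(2\beta+1)}\big).$$

*The same is true with $o$ in both places. In particular, under $(H_r)$ with $p<r<R$, the error is $o((\log\log n/n)^{\alpha_r})$ w.p.1.*

We now show that the null set and the iterated logarithm are needed. For $r>p$, let $\mathcal F_r$ consist of the densities which vanish outside $[0,1]$ and are positive and $r$ times continuously differentiable on $[0,1]$. With the norm $\max_{i\le r}\sup_{[0,1]}|f^{(i)}|$ this is a Baire space, in which the polynomial densities are dense. A property is *generic* if it holds on a countable intersection of dense open sets.

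Below, $S_n(x)=S_n(x;X_1,\ldots,X_n)$ is an arbitrary jointly measurable estimator. We let $\chi$ be a small multiple of the derivative of $\exp\{-1/(y(1-y))\}$ on $(0,1)$, extended by zero. Then $\int\chi=0$, $|\chi^{(i)}|\le1$ for $i\le r$, and $\chi^{(p)}\ne0$ a.e. on $(0,1)$.

The next result is the two-point argument of Lepski (1990) and Brown and Low (1996), put in a form that applies to a fixed density. See also Brown, Low and Zhao (1997).

**THEOREM 2.3.** (The logarithm at a prescribed point.) *Fix $x\in(0,1)$, $\kappa>0$ and $1\le\ell_n=o(\log n)$. Suppose that $S_n(x)$ has MSE $O(n^{-2\alpha_r-\kappa})$ for each $f$ in a dense subset of $\mathcal F_r$. Then, for generic $f\in\mathcal F_r$,*

$$\limsup(n/\ell_n)^{2\alpha_r}E_f\{S_n(x)-f^{(p)}(x)\}^2=\infty.$$

PROOF. The set of $f$ for which this normalized MSE is at most $m$ for all $n\ge m$ is closed, by Fatou's lemma. Suppose that it has an interior point $f_0$, which we may take in the dense subset.

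Choose $y_0$ with $\chi^{(p)}(y_0)\ne0$, and put

$$g=\lambda(\ell_n/n)^{1/(2r+1)},\qquad f_1(u)=f_0(u)+\epsilon g^r\chi(y_0+(u-x)/g).$$

For some $\epsilon>0$ not depending on $\lambda$, $f_1$ belongs to the set for all large $n$.

Let $\Delta=\epsilon g^{r-p}|\chi^{(p)}(y_0)|$. The event $|S_n(x)-f_0^{(p)}(x)|>\Delta/2$ has probability $O(n^{-\kappa})$ under $f_0$. The exponent in (1.5) is $O(\ell_n)=o(\log n)$, so its probability under $f_1$ tends to zero. Hence $m\ge\{\epsilon\lambda^{r-p}\chi^{(p)}(y_0)\}^2/4$ for every $\lambda$, which is impossible. The closed sets are therefore nowhere dense. □

If any estimator satisfied (2.7) at a prescribed $x$ for all densities and orders, the hypothesis of Theorem 2.3 would hold on the polynomial densities with $f^{(r+1)}(x)\ne0$. Its conclusion would then contradict (2.7) on the open set where $f^{(r)}(x)\ne0$. Here we take $k_rk_{r+1}\ne0$ if $\delta=0$. The same reasoning, with $\ell_n=\log\log n$ and $p<r<R$, applies to (2.12).

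**THEOREM 2.4.** (The iterated logarithm cannot be lowered.) *Let $r>p$ and $1\le\ell_n=o(\log\log n)$. For any estimators $S_n$, a generic $f\in\mathcal F_r$ has the following properties.*

(a) *At almost every $x\in(0,1)$,*

$$\limsup(n/\ell_n)^{\alpha_r}|S_n(x)-f^{(p)}(x)|=\infty\quad\text{w.p.1.}$$

(b) *Let $R>r$, and define $\bar\rho_n$ as in (2.11) with $\ell_n$ in place of $\log q$. Then, on a subset of $(0,1)$ of measure at least $1/4$,*

$$\limsup\bar\rho_n(x)^{-2}E_f\{S_n(x)-f^{(p)}(x)\}^2=\infty.$$

PROOF. Both parts use one random perturbation. Fix a polynomial $f_0\in\mathcal F_r$, numbers $\epsilon,\eta>0$, and a large integer $m$. Choose $\gamma\in(0,1)$ so that $\{y\in(0,1):|\chi^{(p)}(y)|<\gamma\}$ has measure less than $\eta/2$, and choose an integer $A\ge4/\gamma$.

Let $J$ be a large perfect square, $\pi=J^{-1/2}$ and $c_0=\frac12\min_{[0,1]}f_0$. For $1\le j\le J$ put

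$$g_j=A^{-J-j},\qquad\Delta_j=\gamma\epsilon g_j^{r-p},\qquad n_j=\Big\lfloor\frac{c_0\log J}{32\epsilon^2g_j^{2r+1}}\Big\rfloor.$$

All limits below are as $J\to\infty$, uniformly in $j$. Since $\log n_j\asymp J$,

$$\ell_{n_j}=o(\log J),\qquad(\ell_{n_j}/n_j)^{\alpha_r}=o(\Delta_j). \tag{2.16}$$

The *cells of generation $j$* are the intervals $[ig_j,(i+1)g_j)$ in $[0,1)$. Mark all cells independently, each with probability $\pi$. For each marked cell $[u,u+g_j)$ contained in no larger marked cell, add $\epsilon g_j^r\chi((\cdot-u)/g_j)$ to $f_0$. These cells are disjoint. For large $J$, the resulting random $f$ therefore lies in $\mathcal F_r$, is within $\epsilon$ of $f_0$, and is at least $c_0$ on $[0,1]$.

Let $x$ be uniform on $(0,1)$ and independent of the marks. Let $\tau$ be the first generation whose cell containing $x$ is marked, with $\tau=\infty$ if there is none. Then $\tau$ is independent of $x$, and $P(\tau=j)=\pi(1-\pi)^{j-1}$ for $j\le J$.

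Call $x$ *$j$-regular* if $|\chi^{(p)}|\ge\gamma$ at the fractional part of $x/g_j$. This has probability greater than $1-\eta/2$. By construction,

$$|f^{(p)}(x)-f_0^{(p)}(x)|\ \begin{cases}\le\Delta_j/4&\text{if }\tau>j,\\ \ge\Delta_j&\text{if }\tau=j\text{ and }x\text{ is }j\text{-regular}.\end{cases} \tag{2.17}$$

Given $x$, couple the conditional laws of $f$ under $\tau=j$ and under $\tau>j$ by changing only the mark of the generation $j$ cell containing $x$. Call the two densities $f_1$ and $f_2$. They agree outside that cell and differ by at most $2\epsilon g_j^r$ on it. By (1.5), every event $\mathcal E$ determined by the first $n_j$ observations satisfies

$$P_{f_1}(\mathcal E)^2\le J^{1/8}P_{f_2}(\mathcal E). \tag{2.18}$$

Finally, put $\mathcal E_j=\{|S_{n_j}(x)-f_0^{(p)}(x)|>\Delta_j/2\}$.

(a) Define

$$\Phi_m(f)=\int_0^1P_f\big[\,|S_n(x)-f^{(p)}(x)|\le m(\ell_n/n)^{\alpha_r}\text{ for all }n\ge m\,\big]dx.$$

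If $n$ is restricted to a finite range, this function is upper semicontinuous in $f$ by Fatou's lemma. Being an infimum of such functions, so is $\Phi_m$. It suffices to show that the open set $\{\Phi_m<\eta\}$ is dense, since then generically $\Phi_m=0$ for all large $m$.

Let $\hat\tau$ be the first $j$ for which $\mathcal E_j$ occurs, and put $e_j=P(\hat\tau=j\mid\tau>j)$. The event $\{\hat\tau=j\}$ involves only the first $n_j$ observations. By (2.18) and Jensen's inequality,

$$P(\hat\tau=j\mid\tau=j)\le J^{1/16}e_j^{1/2}.$$

Also $\sum_j(1-\pi)^je_j\le1$, because the events $\{\hat\tau=j\}$ are disjoint. The Cauchy–Schwarz inequality now gives

$$P(\hat\tau=\tau\le J)\le J^{1/16}\Big\{\sum_j\pi(1-\pi)^{j-1}e_j\Big\}^{1/2}\le J^{1/16}\Big(\frac\pi{1-\pi}\Big)^{1/2}\to0.$$

Suppose that the event defining $\Phi_m$ occurs, that $\tau\le J$, and that $x$ is $\tau$-regular. For large $J$, (2.16) and (2.17) then force $\hat\tau=\tau$. Hence

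$$E\Phi_m(f)\le\eta/2+(1-\pi)^J+o(1)<\eta$$

for large $J$. Some realization of $f$ thus has $\Phi_m(f)<\eta$, which proves density.

(b) Call $x$ *good* for $f$ if the MSE of $S_n(x)$ is at most $m\bar\rho_n(x)^2$ for all $n\ge m$, and *bad* otherwise. Let $\Psi_m(f)$ be the measure of the good points.

By Taylor's formula, $B(x,h)$ is a continuous seminorm of $f$ for fixed $x\in(0,1)$ and $h$. The MSE is lower semicontinuous in $f$. Hence $\Psi_m$ is upper semicontinuous. The good sets increase with $m$, so it suffices to show that $\{\Psi_m<3/4\}$ is dense.

Take $\eta=1/5$ and $j\le1/\pi$. Put $d=J^{-1/6}g_j$, and let $t$ be the least power of 2 not below $J^{1/6}g_j$. In the coupling above, let $Q$ be the event that $x$ is $j$-regular, that $x+t\le1$, and that no cell of length at least $d$ meeting $[x,x+t]$ is marked in $f_2$.

Among the cells just described, those containing $x$ are unmarked up to generation $j$, and there are $O(\log J)$ later ones. The others have expected number at most $\sum_{g_i\ge d}t/g_i=O(J^{1/3})$. Since $\pi=J^{-1/2}$, we get $P(Q)\ge0.9-o(1)$.

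We claim that, on $Q$ and for large $J$, $x$ cannot be good for both $f_1$ and $f_2$. At the sample size $n_j$,

$$\sigma(h)\asymp\Delta_j(g_j/h)^{p+1/2}(\log J)^{-1/2}. \tag{2.19}$$

For $f_2$, on $Q$, we have $\omega(x,u)\le\epsilon\min(u,d)^r+Cu^R$ for $u\le t$. Consequently

$$B(x,t)\le Cd^{r-p}\log J+Ct^{R-p}.$$

The choice $h=t$, which lies in $\mathcal H_q$, gives $\bar\rho_{n_j}(x)\le CJ^{-1/12}\Delta_j$. If $x$ is good for $f_2$, then (2.17) and Chebyshev's inequality give $P_{f_2}(\mathcal E_j)=O(J^{-1/6})$. By (2.18), $P_{f_1}(\mathcal E_j)\to0$.

For $f_1$ we have $B(x,h)\le Ch^{r-p}$ for $h\le t$. Take for $h$ a power of 2 comparable to an arbitrarily small fixed multiple of $g_j$. Then (2.16) and (2.19) show that $\bar\rho_{n_j}(x)=o(\Delta_j)$. If $x$ is good for $f_1$, (2.17) therefore gives $P_{f_1}(\mathcal E_j)\to1$. These estimates are uniform on $Q$, and the claim follows.

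Thus

$$P(\text{bad}\mid\tau=j)+P(\text{bad}\mid\tau>j)\ge0.9-o(1).$$

Multiply by $\pi(1-\pi)^{j-1}$ and sum over $j\le1/\pi$, to obtain

$$\Big(1+\frac1{1-\pi}\Big)P(\text{bad})\ge(1-e^{-1})(0.9-o(1)).$$

Hence $P(\text{bad})>1/4$ for large $J$, and some realization has $\Psi_m(f)<3/4$. □

For $f\in\mathcal F_r$ and $r<R$ we have $\bar\rho_n(x)=O((\ell_n/n)^{\alpha_r})$ on $(0,1)$. Parts (a) and (b) therefore show that no estimator satisfies (2.13) or (2.12), respectively, with $\log q$ replaced by a sequence of smaller order.

## 3. Concluding remarks.

For a fixed density, the logarithmic cost of pointwise adaptation in mean square is unavoidable at a prescribed point. At almost every point it disappears if the benchmark is Singh's optimum for each integer order. It is exactly an iterated logarithm if the benchmark is the finer one in (2.11), with $R\ge p+2$. We have not determined whether the iterated logarithm can be lowered in the mean square part of Corollary 2.1 for all real $\beta$ at once.

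We state (2.7) as an inequality because, by (2.10), the estimator may select a higher order and do better than Singh's optimum. The proof of (2.10) used only the property (2.9) of the candidates $T_r$, so other estimators designed for known smoothness can be combined in the same way.

The null set, and the sample size from which the bounds take effect, depend on $f$. Nothing here conflicts with the minimax lower bounds cited in Section 1. The powers of $q$ were chosen to keep the proofs short and are not recommendations for practice.
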